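\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Optimization Problem}
\DeclareMathOperator{\acosh}{acosh}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xt}{\xi^{\top}}

\title{\textbf{The exact region of Blest's rank correlation and Chatterjee's rank correlation in both directions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
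Chatterjee's rank correlation is directed, so every bivariate copula carries two values, $\xi$ and $\xt$. We determine the exact region of these two values and Blest's rank correlation $\nu$. We replace the copula constraints by the upper Fr\'echet--Hoeffding bound alone and prove that the solution of the resulting obstacle problem is always a copula. This gives a two-parameter family of unique extremal copulas. One edge of the family is the known extremal family for $(\xi,\nu)$. The other gives the $(\xt,\nu)$-region in elementary functions, with the sharp bound $\nu-\xt\le2-\pi/2$. For Spearman's rho, which equals $\nu$ under radial symmetry, we solve the free boundary problem explicitly and obtain the whole three-dimensional region from a single integral of complete elliptic integrals.
\end{abstract}

\section{Introduction}

A rank correlation reduces a dependence structure to one number, and different coefficients retain different features of it. What several coefficients say about each other is recorded by their \emph{exact region}, the set of values they take jointly on the class $\CC$ of bivariate copulas. The region of Kendall's tau and Spearman's rho was found in \cite{SPT}, and many others have followed. We write $\Pi(u,v)=uv$ and $M(u,v)=\min\{u,v\}$, and double integrals are taken over $[0,1]^2$.

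For $(U,V)\sim C$, \emph{Chatterjee's rank correlation} \cite{Cha,DSS} measures how close $V$ is to being a function of $U$. Exchanging the variables gives a second coefficient:
\[
\xi(C)=6\iint\bigl(\partial_1(C-\Pi)\bigr)^2,\qquad
\xt(C)=6\iint\bigl(\partial_2(C-\Pi)\bigr)^2 .
\]
Both lie in $[0,1]$ and vanish only at $\Pi$. Their maximum is the symmetric coefficient suggested in \cite{Cha}. Their mean $\omega^2=(\xi+\xt)/2$ is the squared measure of mutual complete dependence of Siburg and Stoimenov \cite{SS}, see \cite{Sib1}.

\emph{Blest's rank correlation} \cite{Ble,GP} also treats the variables differently, since it stresses the leading ranks of $U$. It belongs to the family
\[
\nu_w(C)=12\iint w\,(C-\Pi).
\]
The weight $w=2(1-u)$ gives Blest's $\nu$, the weight $w=2-u-v$ gives its symmetrized version, and $w=1$ gives Spearman's $\rho$. On radially symmetric copulas the three agree.

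Rockel \cite{R1} determined the $(\xi,\nu)$-region. Regions of $\xi$ have also been studied with Spearman's rho \cite{AR}, Spearman's footrule \cite{R0}, Blomqvist's beta \cite{OR} and the symmetrized Blest coefficient \cite{R3}, and the effect of transposition on $\nu$ is described in \cite{R2}. The regions for $\xi$ all use one direction. For $\nu$ this is a real choice: in \cite{R1} the weighted variable is the predictor, and it is observed in \cite{R3} that the resulting bounds can fail after transposition. We therefore ask which values of $\nu$ are possible when \emph{both} directions are known, that is, we ask for
\[
\RR_\nu=\bigl\{(\xi(C),\xt(C),\nu(C)):C\in\CC\bigr\}.
\]
To our knowledge this set has not been studied, nor has its analogue $\RR_\rho$. The method of \cite{AR,R1,R3} optimizes each section $C(\cdot,v)$ separately. It does not apply here, because $\xt$ couples the sections.

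For $\alpha,\beta\ge0$ and $x_1,x_2\ge0$ put
\[
S_\nu(\alpha,\beta)=\sup_{C\in\CC}\bigl(\nu-\alpha\xi-\beta\xt\bigr)(C),\qquad
\Psi_\nu(x_1,x_2)=\inf_{\alpha,\beta\ge0}\bigl(S_\nu(\alpha,\beta)+\alpha x_1+\beta x_2\bigr),
\]
and define $S_\rho$, $\Psi_\rho$ and $S_w$ in the same way.

\begin{theorem}[Exact $(\xi,\xt,\nu)$-region]\label{thm:region}
The supremum $S_\nu(\alpha,\beta)$ is attained by exactly one copula $C_{\alpha,\beta}$. One has $C_{0,0}=M$. For $(\alpha,\beta)\ne(0,0)$, the copula $C_{\alpha,\beta}$ is the variational solution of the obstacle problem
\begin{equation}\label{eq:obstacle}
\min\bigl\{M-C,\ \alpha\,\partial_1^2C+\beta\,\partial_2^2C+w\bigr\}=0\ \text{ in }(0,1)^2,
\qquad C=M\ \text{ on the boundary},
\end{equation}
with $w=2(1-u)$. The region $\RR_\nu$ consists of the origin, the set
\begin{equation}\label{eq:open}
\bigl\{(x_1,x_2,y):\ 0<x_1,x_2\le1,\ |y|<\Psi_\nu(x_1,x_2)\bigr\},
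\end{equation}
and the points
\begin{equation}\label{eq:surface}
\bigl(\xi(C_{\alpha,\beta}),\ \xt(C_{\alpha,\beta}),\ \pm\nu(C_{\alpha,\beta})\bigr),\qquad\alpha,\beta\ge0 .
\end{equation}
Each point in \eqref{eq:surface} satisfies $|y|=\Psi_\nu(x_1,x_2)$ and is attained by only one copula. The same statements hold for $\rho$, with $w=1$.
\end{theorem}

The copulas $C_{1/b,0}$ are the copulas $C_b$ of \cite{R1}. The next theorem evaluates the opposite edge for $\nu$ and the entire surface for $\rho$. Let $K(m)=\int_0^{\pi/2}(1-m\sin^2\theta)^{-1/2}\de\theta$.

\begin{theorem}[Closed forms]\label{thm:closed}
\begin{enumerate}[label=(\roman*)]
\item For $\beta>0$,
\[
S_\nu(0,\beta)=
\begin{cases}
\dfrac{3+\beta}{2}-\dfrac{2+3\beta}{4}\sqrt{1-\beta}-\sqrt\beta\arcsin\sqrt\beta+\dfrac{\beta^2}{4}\acosh\dfrac1{\sqrt\beta},&\beta<1,\\[10pt]
2-2\sqrt\beta\,\arctan\dfrac1{\sqrt\beta},&\beta\ge1 .
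\end{cases}
\]
In particular, the maximum of $\nu-\xt$ over all copulas is $2-\pi/2$.
\item For $\alpha,\beta>0$, let $\mu=\sqrt{\alpha\beta}$ and let $\ell\in(0,1)$ solve $K(1-\ell)/K(\ell)=\sqrt{\beta/\alpha}$. Then
\begin{equation}\label{eq:main}
S_\rho(\alpha,\beta)=\int_0^1
\frac{K(1-m)^4-\bigl(K(1-m)-\mu K(m)\bigr)_+^4}{2\pi\mu\,K(\ell)^2K(1-\ell)^2}\;
\frac{m(2-m)}{1-m+\ell(1-\ell)m^2}\de m .
\end{equation}
This is also the maximum of $\nu-\alpha\xi-\beta\xt$ over all radially symmetric copulas.
\end{enumerate}
\end{theorem}

These formulas parametrize the corresponding points \eqref{eq:surface}. Indeed, Lemma~\ref{lem:derivative} gives
\begin{equation}\label{eq:derivative}
\xi(C_{\alpha,\beta})=-\partial_\alpha S\quad(\alpha>0),\qquad
\xt(C_{\alpha,\beta})=-\partial_\beta S\quad(\beta>0),
\end{equation}
and the third coordinate is $\pm(S+\alpha\xi+\beta\xt)$. In particular, part (i) gives the boundary of the $(\xt,\nu)$-region. We have no closed form for $S_\nu$ when $\alpha$ and $\beta$ are both positive. There it is determined by \eqref{eq:obstacle}, computed by an iteration with an explicit error bound (Theorem~\ref{thm:opt}), and enclosed between two explicit functions (Corollary~\ref{cor:bounds}).

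Section~\ref{sec:family} constructs the extremal copulas. Section~\ref{sec:opt} states their optimality and derives sharp inequalities. The proofs are collected in Section~\ref{sec:proofs}.

\section{A copula family for the boundary of the region}\label{sec:family}

A copula is \emph{conditionally increasing} (CI) if it is concave in each argument. Call a weight $w$ \emph{admissible} if it is continuous, nonnegative, $2$-increasing and concave in each argument. Nonnegative affine weights are admissible, which covers the three coefficients above.

Fix an admissible $w$ and $\alpha,\beta\ge0$, not both zero. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2((0,1)^2)$. The functions $e_{jn}(u,v)=2\sin(j\pi u)\sin(n\pi v)$, $j,n\ge1$, are an orthonormal basis of eigenfunctions of
\[
L=-\alpha\,\partial_1^2-\beta\,\partial_2^2,\qquad\text{with eigenvalues}\quad\lambda_{jn}=\pi^2(\alpha j^2+\beta n^2).
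\]
For $\eps>0$ we define a clamping step and a smoothing step,
\[
T_\eps C=\min\{C+\eps w,\,M\},\qquad
R_\eps C=\Pi+\sum_{j,n}\frac{\langle C-\Pi,e_{jn}\rangle}{1+\eps\lambda_{jn}}\,e_{jn}.
\]

\begin{lemma}\label{lem:invariance}
Both $T_\eps$ and $R_\eps$ map CI copulas to CI copulas.
\end{lemma}

\begin{lemma}\label{lem:limit}
The iterates $(R_\eps T_\eps)^N\Pi$ converge uniformly to a CI copula $A_\eps$ as $N\to\infty$. As $\eps\downarrow0$, the copulas $A_\eps$ converge uniformly to a CI copula $C^w_{\alpha,\beta}$, which satisfies $LC^w_{\alpha,\beta}=w$ on $\{C^w_{\alpha,\beta}<M\}$ in the sense of distributions.
\end{lemma}

We write $C^\nu_{\alpha,\beta}$ and $C^\rho_{\alpha,\beta}$ for the weights $2(1-u)$ and $1$. If $w$ is affine and $\alpha,\beta>0$, then $L$ annihilates $\partial_1\partial_2C^w_{\alpha,\beta}$ on $\{C^w_{\alpha,\beta}<M\}$. So the density is harmonic there after rescaling the axes.

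For $w=1$ this density can be written down. The Legendre functions of degree $-1/2$ are
\[
P(s)=\frac2\pi K\Bigl(\frac{1-s}2\Bigr),\qquad
Q(s)=\sqrt{\frac2{1+s}}\;K\Bigl(\frac2{1+s}\Bigr),
\]
and we set $Z(s)=P(s)+iP(-s)$ for $\im s>0$. Values at real $s$ are limits from above. For $\alpha,\beta>0$, define $X\in(-1,1)$ and $Y>1$ by
\begin{equation}\label{eq:XY}
\frac{P(X)}{P(-X)}=\sqrt{\beta/\alpha},\qquad\frac{\pi P(Y)}{2Q(Y)}=\mu=\sqrt{\alpha\beta}.
\end{equation}
The left-hand sides equal $K(1-m)/K(m)$ at $m=(1+X)/2$ and at $m=2/(1+Y)$, respectively, so $X$ and $Y$ exist and are unique. Put
\[
a=(\beta/\alpha)^{1/4},\qquad b=1/a,\qquad c=\frac1{2Q(Y)\sqrt{P(X)P(-X)}} .
\]
On the strip $0<\im\vartheta<\pi$, let
\[
s(\vartheta)=XY+\sqrt{(1-X^2)(Y^2-1)}\,\sinh\vartheta,\qquad
z(\vartheta)=c\int_{-\infty}^{\vartheta}Z(s(\theta))\de\theta .
\]

\begin{proposition}[The extremal copulas for $\rho$]\label{prop:conformal}
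The function $z$ maps the strip conformally onto a convex domain $\Omega$, which is the rectangle $(0,a)\times(0,b)$ with its upper left and lower right corners rounded off. The density of $C^\rho_{\alpha,\beta}$ vanishes if $au+ibv\notin\Omega$. If $au+ibv=z(\vartheta)$ and $s=s(\vartheta)$, it equals
\[
\frac{\re\bigl(P(s)\overline{P(-s)}\bigr)}{\mu\,|Z(s)|^2}>0 .
\]
\end{proposition}

The form of $z$ is modelled on Polubarinova-Kochina's solution for seepage through a rectangular dam \cite{PK}, a problem that Baiocchi \cite{Bai} recast as an obstacle problem.

The lower half of the region comes from the reflection $C^\sigma(u,v)=u-C(u,1-v)$, as in \cite{R1}. It replaces $D=C-\Pi$ by $-D(u,1-v)$. Hence it preserves $\xi$ and $\xt$ and changes the signs of $\nu$ and $\rho$.

\section{\texorpdfstring{Maximizing $\nu$ at fixed $\xi$ and $\xt$}{Maximizing nu at fixed xi in both directions}}\label{sec:opt}

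Let $\mathcal H$ be the Hilbert space of all $D\in L^2((0,1)^2)$ with
\[
E(D):=\sum_{j,n}\lambda_{jn}\langle D,e_{jn}\rangle^2<\infty,
\]
and let $E(\cdot,\cdot)$ be its scalar product. On $\mathcal H$ one has $E(D)=\iint\alpha(\partial_1D)^2+\beta(\partial_2D)^2$, and $\mathcal H=H^1_0((0,1)^2)$ if $\alpha,\beta>0$. Every copula satisfies $C-\Pi\in\mathcal H$ and $6E(C-\Pi)=\alpha\xi(C)+\beta\xt(C)$.

\begin{problem}\label{opt}
Over $D\in\mathcal H$, maximize
\[
J(D)=12\langle w,D\rangle-6E(D)\qquad\text{subject to}\qquad\Pi+D\le M\ \text{ a.e.}
\]
\end{problem}

This is the variational form of \eqref{eq:obstacle}, see \cite{KS}. As in \cite{R1}, we relax the copula constraints and show that the relaxed optimizer is a copula. Here only the boundary values and the bound $M$ are kept.

\begin{theorem}[Solution of Optimization Problem~\ref{opt}]\label{thm:opt}
Let $w$ be admissible and $D^*=C^w_{\alpha,\beta}-\Pi$. Every feasible $D$ satisfies
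\begin{equation}\label{eq:stability}
J(D^*)-J(D)\ge6E(D-D^*).
\end{equation}
Hence $C^w_{\alpha,\beta}$ is the only copula that attains $S_w(\alpha,\beta)$. Moreover,
\[
0\le S_w(\alpha,\beta)-J(A_\eps-\Pi)\le3\eps\|w\|^2 .
\]
\end{theorem}

For Blest's coefficient the error is at most $4\eps$. To state explicit bounds, let
\[
\kappa_\nu(\alpha,\beta)=\frac{1536}{\pi^6}\sum_{j\ge1}\ \sum_{n\text{ odd}}\frac1{j^2n^2(\alpha j^2+\beta n^2)},
\]
and let $\kappa_\rho(\alpha,\beta)$ be the same expression with $j$ odd as well.

\begin{corollary}\label{cor:bounds}
Every copula satisfies $\nu^2\le\kappa_\nu\cdot(\alpha\xi+\beta\xt)$ and $\rho^2\le\kappa_\rho\cdot(\alpha\xi+\beta\xt)$, and both constants are best possible. Furthermore,
\[
S_\rho\le S_\nu\le S_\rho+\tfrac14(\kappa_\nu-\kappa_\rho).
\]
\end{corollary}

For $(\alpha,\beta)=(1,0)$ the constants are the known values $32/15$ and $2$, and we use the same Cauchy--Schwarz argument, see \cite{R3,Sib1}. The enclosure of $S_\nu$ uses that $\nu-\rho$ depends only on the odd part of $C-\Pi$, as noted in \cite{Sib2}.

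The corollary shows that $\RR_\nu$ is not obtained by imposing the two one-directional bounds together. As $\xi=\xt=x\downarrow0$, these bounds allow $\nu^2/x$ to approach $32/15$, whereas in fact $\nu^2\le1.873\,x$.

On the diagonal $\alpha=\beta$, formula \eqref{eq:main} settles both symmetric versions of $\xi$.

\begin{corollary}\label{cor:sym}
The exact regions of $(\omega^2,\rho)$ and of $(\max\{\xi,\xt\},\rho)$ both equal $\{(x,y):0\le x\le1,\ |y|\le\Psi_\rho(x,x)\}$. For $0<x<1$, the upper boundary is the curve $\bigl(-\frac12\Lambda'(\mu),\ \Lambda(\mu)-\mu\Lambda'(\mu)\bigr)$, $\mu>0$, where
\[
\Lambda(\mu)=\frac{2}{\pi\mu K(1/2)^4}\int_0^1\Bigl(K(1-m)^4-\bigl(K(1-m)-\mu K(m)\bigr)_+^4\Bigr)\frac{m}{2-m}\de m .
\]
\end{corollary}

Table~\ref{tab} compares the two directions with their mean.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$x$&$\sup\nu^2/x$&$\sup\rho^2/x$&$\max(\nu-x)$&$\max(\rho-x)$\\
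\midrule
$\xi$&$32/15$&$2$&$44/105$&$2/5$\\
$\xt$&$8/3$&$2$&$2-\pi/2$&$2/5$\\
$\omega^2$&$1.873$&$1.687$&in $[0.394,\,0.442]$&$0.395$\\
\bottomrule
\end{tabular}
\caption{Sharp constants. The first row, and hence the entries for $\rho$ in the second, are from \cite{AR,R1,R3}. The last row contains rounded numerical values of the expressions in Corollaries~\ref{cor:bounds} and~\ref{cor:sym}.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

We begin with the construction and its optimality, then derive the closed forms, and end with the region itself.

\subsection{Proofs for the copula construction and Theorem~\ref{thm:opt}}

\begin{proof}[Proof of Lemma~\ref{lem:invariance}]
\emph{Clamping.} Let $F$ be $2$-increasing and concave in each argument, with $F(0,v)\ge0$ and $F(u,1)\ge u$. We claim that $\min\{F,u\}$ is $2$-increasing. With $G=u-F$, the claim says that
\begin{equation}\label{eq:submod}
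G_+(u,v)+G_+(u',v')\le G_+(u',v)+G_+(u,v')\qquad(u<u',\ v<v').
\end{equation}
The function $G_+$ is nonnegative and convex in each argument, and it vanishes for $u=0$ and for $v=1$. It is therefore nondecreasing in $u$ and nonincreasing in $v$. Thus each term on the left of \eqref{eq:submod} is at most $G_+(u',v)$, which proves \eqref{eq:submod} if one of them is zero. If both are positive, \eqref{eq:submod} follows from the same inequality for $G$ and from $G\le G_+$.

For a CI copula $C$, apply the claim to $F=C+\eps w$. The function $F_1=\min\{F,u\}$ is again concave in each argument, and $F_1(u,0)\ge0$ and $F_1(1,v)\ge v$. By the claim with the arguments exchanged, $T_\eps C=\min\{F_1,v\}$ is $2$-increasing. It is concave in each argument and equals $M$ on the boundary, so it is a CI copula.

\emph{Smoothing.} For continuous $f$ on $[0,1]$, let $H_tf(u)=\mathbb Ef(B^u_t)$, where $B^u$ is Brownian motion with generator $\mathrm d^2/\mathrm du^2$, started at $u$ and stopped at $\{0,1\}$. The operator $H_t$ is positive, fixes affine functions and endpoint values, and multiplies $\sin(j\pi u)$ by $e^{-\pi^2j^2t}$. It preserves monotonicity, because stopped paths with the same driving noise stay ordered. It also preserves concavity. For $f\in C^2$, a comparison of sine coefficients shows that $(H_tf)''$ is the killed heat semigroup applied to $f''$, and the general case follows by approximation with Bernstein polynomials.

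Let $H^{(1)}_t$ act on the first argument of a CI copula $C$. It preserves the boundary values, the monotonicity of $C(\cdot,v')-C(\cdot,v)$ for $v<v'$, and concavity in $u$. By positivity it preserves concavity in $v$. Hence $H_t^{(1)}C$ is a CI copula, and likewise $H_t^{(2)}C$. So is the mixture
\[
R_\eps C=\int_0^\infty e^{-t}\,H^{(1)}_{\eps\alpha t}H^{(2)}_{\eps\beta t}C\de t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit} and Theorem~\ref{thm:opt}]
The CI copulas form a compact set on which uniform and $L^2$ convergence agree. In $L^2$, the map $T_\eps$ is $1$-Lipschitz and $R_\eps$ is a contraction with factor $(1+\eps\lambda_{11})^{-1}$. By Lemma~\ref{lem:invariance}, the iterates converge to a CI copula $A_\eps=R_\eps T_\eps A_\eps$. For $D_\eps=A_\eps-\Pi$, this equation reads
\begin{equation}\label{eq:penalty}
LD_\eps=\min\{w,\ (M-A_\eps)/\eps\},
\end{equation}
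which is a bounded penalization of the classical kind \cite{KS}. The function $g_\eps=w-LD_\eps$ satisfies $g_\eps\ge0$ and $g_\eps(M-A_\eps)\le\eps w^2/4$. A feasible $D$ has $D-D_\eps\le M-A_\eps$, so
\begin{equation}\label{eq:approx}
J(D_\eps)-J(D)=6E(D-D_\eps)-12\langle g_\eps,D-D_\eps\rangle\ge6E(D-D_\eps)-3\eps\|w\|^2 .
\end{equation}
Take $D=D_{\eps'}$ and add the inequality with $\eps$ and $\eps'$ exchanged. This gives $E(D_\eps-D_{\eps'})\le(\eps+\eps')\|w\|^2/4$. Hence $D_\eps$ converges in $\mathcal H$ to some $D^*$, and $A_\eps$ converges uniformly to the CI copula $C^w_{\alpha,\beta}=\Pi+D^*$.

On a compact subset of $\{C^w_{\alpha,\beta}<M\}$, the right-hand side of \eqref{eq:penalty} equals $w$ for small $\eps$. This proves the differential equation. Letting $\eps\downarrow0$ in \eqref{eq:approx} gives \eqref{eq:stability}, and taking $D=D^*$ in \eqref{eq:approx} gives the error bound.
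\end{proof}

\begin{lemma}[Verification]\label{lem:verify}
Let $D$ be feasible, and let $O$ be a measurable set such that $\Pi+D=M$ a.e.\ outside $O$ and $E(D,D')=\iint_OwD'$ for all $D'\in\mathcal H$. Then $\Pi+D=C^w_{\alpha,\beta}$.
\end{lemma}

\begin{proof}
Outside $O$ we have $D^*\le D$. Hence $J(D)-J(D^*)=6E(D^*-D)-12\iint_{O^c}w(D^*-D)\ge0$, and \eqref{eq:stability} forces $D=D^*$.
\end{proof}

\begin{lemma}[Derivative identity]\label{lem:derivative}
For every admissible weight, the derivatives in \eqref{eq:derivative} exist, are continuous and have the stated values.
\end{lemma}

\begin{proof}
Let $C$ and $C'$ be optimal for $(\alpha,\beta)$ and $(\alpha',\beta')$. Adding \eqref{eq:stability} for the two parameter pairs and using $0\le\xi,\xt\le1$ gives $6E(C-C')\le|\alpha-\alpha'|+|\beta-\beta'|$. So $\xi(C^w_{\alpha,\beta})$ is continuous where $\alpha>0$, and $\xt(C^w_{\alpha,\beta})$ is continuous where $\beta>0$. If $\beta'=\beta$, the difference quotient of $S_w$ in $\alpha$ lies between $-\xi(C)$ and $-\xi(C')$. The same argument applies to $\beta$.
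\end{proof}

\subsection{Proofs of Proposition~\ref{prop:conformal} and Theorem~\ref{thm:closed}}

\begin{proof}[Proof of Theorem~\ref{thm:closed}(i)]
Put $m=m(u)=2(1-u)/\beta$ and $\clamp(t)=\min\{t_+,1\}$. For $0<u<1$, choose $q(u)$ such that $g(u,v)=\clamp(q(u)-mv)$ has $\int_0^1g\de v=u$, and let $C(u,v)=\int_0^vg(u,t)\de t$. Then $C\le M$, with equality where $g\in\{0,1\}$, and $-\beta\,\partial_2^2C=2(1-u)\mathbf 1_{\{0<g<1\}}$. Lemma~\ref{lem:verify} gives $C=C^\nu_{0,\beta}$. The same argument in the other variable gives $\partial_1C^\nu_{\alpha,0}=\clamp\bigl((1-u)^2/\alpha-\tilde q(v)\bigr)$ for a suitable $\tilde q$, which is the family of \cite{R1}.

It follows that $S_\nu(0,\beta)=6\beta\int_0^1j(u)\de u$, where $j(u)=\int_0^1\bigl(m(1-2v)g-(g-u)^2\bigr)\de v$. Let $p=\min\{u,1-u\}$. According to whether none, one or both of the clamps are active,
\[
j=\begin{cases}
m^2/12,&m\le2p,\\
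mp+p^2-\frac23\sqrt{8mp^3},&2p\le m\le1/(2p),\\
(m-1)p(1-p)+1/(12m),&m\ge1/(2p).
\end{cases}
\]
We use $\int_0^{\sin^2\theta}\sqrt{u^3(1-u)}\de u=\frac\theta8-\frac{\sin4\theta}{32}-\frac{\sin^32\theta}{24}$.

For $\beta\ge1$, the second case holds for $u\le1/(1+\beta)$ and the first for larger $u$. The two ranges contribute
\[
\frac1{3\beta}-\frac{\arctan\beta^{-1/2}}{3\sqrt\beta}-\frac\beta{9(1+\beta)^3}
\qquad\text{and}\qquad\frac\beta{9(1+\beta)^3}.
\]
For $\beta<1$, let $\gamma=\sqrt{1-\beta}$. The third case holds for $(1-\gamma)/2\le u\le1-\sqrt\beta/2$ and the second elsewhere. Subtract from $j$ the function $(m-1)p(1-p)$, whose integral is $(1-\beta)/(6\beta)$. From left to right, the three ranges then contribute
\[
\frac{1-\gamma}{12\beta}+\frac14-\frac\gamma8-\frac{\arcsin\sqrt\beta}{6\sqrt\beta}-\frac{13\beta}{288},
\qquad\frac\beta{24}\acosh\frac1{\sqrt\beta},\qquad\frac{13\beta}{288}.
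\]
Summing and multiplying by $6\beta$ gives both formulas.
\end{proof}

For part (ii) we need some standard facts, see \cite[Chs.~14 and 19]{NIST}. The functions $P(\pm s)$ and $Q(s)$ are annihilated by
\[
\LL_s=\partial_s(s^2-1)\partial_s+\tfrac14 .
\]
The function $P$ is holomorphic off $(-\infty,-1]$ and positive on $(-1,\infty)$. The singularities at $\pm1$ are logarithmic, with $P(-s)\sim-\frac1\pi\log(1-s)$ as $s\uparrow1$ and $Q(s)\sim-\frac12\log(s-1)$ as $s\downarrow1$. At infinity, $P(s)\sim\frac{\sqrt2}\pi s^{-1/2}\log s$ and $Z(s)\sim i\sqrt2\,s^{-1/2}$, and these relations may be differentiated. Finally,
\begin{gather}
Z(s)=\tfrac{2i}\pi Q(s)\quad(s>1),\qquad Z(s)=\tfrac2\pi Q(-s)\quad(s<-1),\label{eq:Z}\\
(s^2-1)(P'Z-PZ')=2i/\pi.\label{eq:wronski}
\end{gather}
We also use the kernel of the classical product formula for Legendre functions,
\[
k=(s^2+X^2+Y^2-2sXY-1)^{-1/2}=\bigl((s-XY)^2+r^2\bigr)^{-1/2},\qquad r^2=(1-X^2)(Y^2-1).
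\]
It is taken positive for real $s$, and subscripts on $k$ denote derivatives. Differentiation gives
\[
\LL_sk=\tfrac14k+2(sXY-1)k^3+3(s^2-1)(X^2-1)(Y^2-1)k^5 .
\]
This is symmetric in the three variables, so
\begin{equation}\label{eq:kernel}
\LL_sk=\LL_Xk=\LL_Yk .
\end{equation}

\begin{lemma}\label{lem:periods}
For $-1<X<1<Y$,
\[
\int_1^\infty Pk\de s=\pi P(-X)P(Y),\qquad\int_{\R}Zk\de s=2Z(X)Q(Y).
\]
\end{lemma}

\begin{proof}
In the second integral we may indent the path above $\pm1$. By \eqref{eq:kernel} and two integrations by parts, whose boundary terms vanish, both integrals are annihilated by $\LL_X$ and $\LL_Y$. Also, if $f(s)/(1+|s|)$ is integrable, $r\downarrow0$, and $XY$ tends to a point near which $f$ is smooth, then $\int fk\de s=-f(XY)\log r^2+O(1)$.

For fixed $Y$, the first integral stays bounded as $X\downarrow-1$, so it is a multiple of $P(-X)$. As $X\uparrow1$ it is asymptotic to $-P(Y)\log(1-X)$, which identifies the factor.

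For fixed $X$ and $Y\ge2$ we have $k=O(1/(|s|+Y))$. So the second integral is $O(Y^{-1/2})$ as $Y\to\infty$ and is a multiple of $Q(Y)$. As $Y\downarrow1$ it is asymptotic to $-Z(X)\log(Y-1)$, which again identifies the factor.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conformal}]
\emph{Step 1: The domain.} The function $s(\vartheta)$ maps the strip onto the upper half-plane and satisfies $s(i\pi-\vartheta)=s(\vartheta)$. With $k$ continued from real $\vartheta$, we have $\mathrm d\vartheta=k\de s$. The functions $Z(s(\vartheta))$ and $P(s(\vartheta))$ decay exponentially at both ends of the strip and have only logarithmic boundary singularities. Hence $z$ and
\[
F(\vartheta)=c\int_{-\infty}^\vartheta P(s(\theta))\de\theta
\]
are continuous on the closed strip, including its two ends. By Lemma~\ref{lem:periods},
\begin{equation}\label{eq:zstar}
z_*:=z(+\infty)=2cZ(X)Q(Y)=a+ib,
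\end{equation}
and $z(i\pi-\vartheta)=z_*-z(\vartheta)$.

Let $\vartheta$ increase along $\R$. By \eqref{eq:Z}, the point $z$ moves to the right from $0$ while $s<-1$, and upwards to $z_*$ while $s>1$. In between, the argument of $Z(s)$ increases from $0$ to $\pi/2$. The upper edge of the strip gives the reflection of this arc in the point $z_*/2$. The two arcs form a convex Jordan curve, traversed once. By the argument principle, $z$ maps the strip conformally onto its interior $\Omega$.

\emph{Step 2: The potential.} Regard $F$ as a function of $z\in\overline\Omega$, and set
\[
G(z)=\re\int_0^zF\de z-\tfrac12(\re z)^2 .
\]
Then $\Delta G=-1$, $\partial_1G=\re(F-z)$ and $\partial_2G=-\im F$. By \eqref{eq:Z}, the derivative of $\nabla G$ along either edge of the strip, with respect to $\re\vartheta$, is
\[
(0,\,cP(-s))\ \text{ for }s<-1,\qquad(0,0)\ \text{ for }|s|<1,\qquad(cP(s),\,0)\ \text{ for }s>1 .
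\]
Lemma~\ref{lem:periods} and the symmetry $(s,X)\mapsto(-s,-X)$ show that the total increments over the first and last ranges are $(0,\mu a)$ and $(\mu b,0)$. At $z=0$ both $G$ and $\nabla G$ vanish.

Along the lower arc we therefore have $\partial_1G=0$ on the horizontal part, $\nabla G=(0,\mu a)$ on the curved part, and $\partial_2G=\mu a$ on the vertical part. So $G=\mu a\im z$ on the whole lower arc. On the upper arc the three ranges of $s$ occur in reverse order. There $G=\mu b\re z$, and $\nabla G=(\mu b,0)$ on the curved part. Extending $G$ by these two linear functions to the two missing corners gives a $C^1$ function on the rectangle.

\emph{Step 3: The copula.} Let $C(u,v)=G(au+ibv)/\mu$, and let $O\subset(0,1)^2$ correspond to $\Omega$. By convexity, $O$ contains the open diagonal. Hence $C=M$ outside $O$, including on the boundary of the square. In $\Omega$ we have $\mathrm dF/\mathrm dz=P/Z$, so
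\[
\partial_1\partial_2G=-\im\frac{P(s)}{Z(s)}=\frac{\re\bigl(P(s)\overline{P(-s)}\bigr)}{|Z(s)|^2}.
\]
To see that this is positive, let $m=(1+s)/2$. The integral defining $K$ shows that $0\le\arg K(m)\le\frac12|\arg(1-m)|$ and $-\frac12\arg m\le\arg K(1-m)\le0$. The numbers $\arg m$ and $|\arg(1-m)|$ are two angles of the triangle with vertices $0,1,m$. So the arguments of $P(s)$ and $P(-s)$ differ by less than $\pi/2$.

Thus the continuous function $\partial_1C$ is nondecreasing in $v$, and $C$ is a copula with the stated density. Since $C$ is $C^1$ across the two smooth curves and $\alpha=\mu b^2$, $\beta=\mu a^2$, we have
\begin{equation}\label{eq:weak}
L(C-\Pi)=\mathbf 1_O
\end{equation}
weakly. Lemma~\ref{lem:verify} gives $C=C^\rho_{\alpha,\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}(ii)]
Fix $X$, and with it $a$, $b$ and $z_*$, and let $\mu$ vary. We compute the fifth derivative of
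\[
\Sigma(\mu)=\mu\,S_\rho(\mu b^2,\mu a^2).
\]

\emph{Step 1: Reduction to a contour integral.} Let $C=C^\rho_{\alpha,\beta}$, $D=C-\Pi$ and
\[
\delta(\mu)=\mu\int_0^1C(t,t)\de t=\int_0^1G(tz_*)\de t .
\]
Direct integration gives $E(D,M-\Pi)=(\alpha+\beta)\int_0^1D(t,t)\de t=|z_*|^2(\delta-\mu/3)$. Testing \eqref{eq:weak} with $M-C$, which vanishes outside $O$, therefore yields
\[
|z_*|^2(\delta-\mu/3)-E(D)=(1-\rho(C))/12 .
\]
By Lemma~\ref{lem:derivative}, $\Sigma'=\rho(C)-12E(D)=1+|z_*|^2(4\mu-12\delta)$.

Put $\tau=P/Z$. The function $t\mapsto G(tz_*)$ has endpoint values $0$ and $\mu$ and second derivative $\re(z_*^2\tau)-a^2$. Two integrations by parts give
\[
\delta=\frac\mu2+\frac{a^2}{12}-\frac12\re\frac I{z_*},\qquad I=\int_0^{z_*}z(z_*-z)\,\tau\de z .
\]
The next step shows that $I$ is smooth in $\mu$. Hence
\begin{equation}\label{eq:five}
\Sigma^{(5)}=6|z_*|^2\re\bigl(I^{(4)}/z_*\bigr).
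\end{equation}

\emph{Step 2: Two exact differentials.} Let $\Gamma$ be the image in the $s$-plane of the line $\im\vartheta=\pi/2$, indented around $i\pi/2$. It comes down from infinity, circles the branch point $XY+ir$ of $k$, and returns. We keep $\Gamma$ fixed under small changes of the parameters. It still lifts to a path joining the two ends of the strip, so $I$ can be computed along $\Gamma$, with $\mathrm dz=cZk\de s$.

A dot denotes $\partial_\mu$ at fixed $s$. The function $\tau$ does not depend on $\mu$, and by \eqref{eq:wronski}
\[
\mathrm d\tau=\frac{2i}\pi\,\frac{\mathrm ds}{(s^2-1)Z^2}.
\]
On $\Gamma$, the kernel $k$ and all its parameter derivatives are $O(|s|^{-1})$, locally uniformly in the parameters. The endpoint values $0$ and $z_*$ of $z$ do not depend on $\mu$. So all $\mu$-derivatives of $z$ are $O(|s|^{-1/2})$ at both ends, while $\tau=O(\log|s|)$ and $\tau'=O(|s|^{-1})$.

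By \eqref{eq:XY}, \eqref{eq:Z} and \eqref{eq:wronski}, we have $\dot Y=\frac2\pi(Y^2-1)Q(Y)^2$. Put $\varphi=\dot Y^2/(Y^2-1)$. Since $cQ(Y)$ is constant, so are $c^2\dot Y/(Y^2-1)$ and $\varphi c^4/(Y^2-1)$. In particular,
\begin{equation}\label{eq:logder}
4\frac{\dot c}c+\frac{\dot\varphi}\varphi=\frac{2Y\dot Y}{Y^2-1}.
\end{equation}
Any smooth function $g$ of $Y$ satisfies $\partial_\mu(g/Q)=\frac2\pi(Y^2-1)(g'Q-gQ')$, and therefore $\partial_\mu^2(cg)=\varphi c\,\LL_Yg$. Together with \eqref{eq:kernel}, this gives
\begin{equation}\label{eq:zdd}
\ddot z=\varphi c\int^sZ\,\LL_sk\de s=\varphi c\,(s^2-1)(Zk_s-Z'k).
\end{equation}
Define
\[
N_1=\frac{2i}\pi\,\frac{\varphi ck}Z,\qquad N_2=\frac{4i}\pi\,\frac{\varphi c^2\dot Y}{Y^2-1}\,(X-sY)k^2 .
\]
We claim that
\begin{equation}\label{eq:exact}
\mathrm dN_1=\ddot z\de\tau,\qquad\mathrm dN_2=3N_1\de\dot z+\dot N_1\de z .
\end{equation}
The first equation follows from \eqref{eq:zdd}. By \eqref{eq:logder}, the right-hand side of the second is
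\[
\frac{4i}\pi\varphi c^2\dot Y\Bigl(\frac{Yk^2}{Y^2-1}+\partial_Y(k^2)\Bigr)\de s .
\]
From $k_s=(XY-s)k^3$, $k_X=(sY-X)k^3$ and $k_Y=(sX-Y)k^3$ one checks the identities
\begin{align}
Yk^2+(Y^2-1)\,\partial_Y(k^2)&=\partial_s\bigl((X-sY)k^2\bigr),\label{eq:id1}\\
(X-sY)k_Y-(s^2-1)k_s&=sk,\label{eq:id2}\\
Y(1-X^2)k_X+X(Y^2-1)k_Y&=-(Y^2-X^2)k_s.\label{eq:id3}
\end{align}
Identity \eqref{eq:id1} completes the proof of \eqref{eq:exact}.

\emph{Step 3: Four derivatives of $I$.} The functions $N_1$, $N_2$ and their $\mu$-derivatives are $O(|s|^{-1/2})$. With the estimates of Step~2, this justifies differentiation under the integrals below and makes all boundary terms vanish.

Let $f(z)=z_*z^2/2-z^3/3$, so that $I=\int_\Gamma\tau\de(f(z))$ and $f'''=-2$. Then $\dot I=-\int_\Gamma f'(z)\dot z\de\tau$, and \eqref{eq:exact} gives
\[
\ddot I=-\int_\Gamma f''(z)\bigl(\dot z^2\de\tau-N_1\de z\bigr).
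\]
By \eqref{eq:exact}, the $\mu$-derivative of the bracket is $\mathrm d(2\dot zN_1-N_2)$. Integrating by parts,
\[
I^{(3)}=2\int_\Gamma\bigl(\dot z^3\de\tau-3\dot zN_1\de z+N_2\de z\bigr).
\]
Differentiate once more. Up to exact differentials, the terms $3\dot z^2\de N_1-3\dot z(\dot N_1\de z+N_1\de\dot z)$ equal $-3\dot z\de N_2$, and hence $3N_2\de\dot z$. Thus
\[
I^{(4)}=2\int_\Gamma\bigl(4N_2\de\dot z+\dot N_2\de z-3\ddot zN_1\de z\bigr).
\]
This integrand is explicit. Let $B=\frac{4i}\pi\varphi^2c^3$. By \eqref{eq:logder},
\[
4N_2\de\dot z+\dot N_2\de z=BZ\Bigl[(X-sY)\Bigl(\frac{2Yk^3}{Y^2-1}+6k^2k_Y\Bigr)-sk^3\Bigr]\de s .
\]
By \eqref{eq:zdd} and an integration by parts in the term containing $Z'$,
\[
\int_\Gamma3\ddot zN_1\de z=B\int_\Gamma Z\bigl[6(s^2-1)k^2k_s+3sk^3\bigr]\de s .
\]
By \eqref{eq:id2}, the difference of the two square brackets is $2k_s/(Y^2-1)$. Therefore
\[
I^{(4)}=\frac{4B}{Y^2-1}\int_\Gamma Zk_s\de s .
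\]
The identity $\int_\Gamma Zk\de s=2Z(X)Q(Y)$ from \eqref{eq:zstar} holds for all nearby $(X,Y)$. Differentiating it and using \eqref{eq:id3},
\[
\int_\Gamma Zk_s\de s=-\frac{z_*}{c\,(Y^2-X^2)}\Bigl(Y(1-X^2)\frac{Z'(X)}{Z(X)}+X(Y^2-1)\frac{Q'(Y)}{Q(Y)}\Bigr).
\]
Since $B$ is imaginary, only the imaginary part of the last bracket enters \eqref{eq:five}. By \eqref{eq:wronski} it equals $2Y/(\pi|Z(X)|^2)$. With $|z_*|=2cQ(Y)|Z(X)|$ we arrive at
\begin{equation}\label{eq:theta}
\Sigma^{(5)}(\mu)=24\,\Theta(\mu),\qquad
\Theta=\frac{32}{\pi^6}\,\frac{Y(Y^2-1)Q(Y)^6}{P(X)^2P(-X)^2\,(Y^2-X^2)} .
\end{equation}

\emph{Step 4: Integration.} As $\mu\to\infty$ we have $\log Y\sim\pi\mu$, so $\Theta=O(Y^{-2})$ decays exponentially. By \eqref{eq:theta}, the function $\Sigma(\mu)+\int_\mu^\infty(t-\mu)^4\Theta(t)\de t$ is a polynomial. From $\rho\le1$ and $J(D)\le12\|D\|-6\lambda_{11}\|D\|^2$ we get
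\[
0\le\Sigma(\mu)\le\min\bigl\{\mu,\ 6/(\pi^2|z_*|^2)\bigr\}.
\]
So the polynomial is bounded at infinity and hence constant. Letting $\mu\downarrow0$ identifies the constant by monotone convergence, and
\[
\Sigma(\mu)=\int_0^\infty\bigl(t^4-(t-\mu)_+^4\bigr)\Theta(t)\de t .
\]
Substitute $t=K(1-m)/K(m)$, which corresponds to $Y=2/m-1$ and $Q(Y)=\sqrt m\,K(m)$. Since $X=2\ell-1$,
\[
\Theta\,|\mathrm dt|=\frac{YQ(Y)^4\,|\mathrm dY|}{\pi K(\ell)^2K(1-\ell)^2(Y^2-X^2)}
=\frac{K(m)^4}{2\pi K(\ell)^2K(1-\ell)^2}\;\frac{m(2-m)\,|\mathrm dm|}{1-m+\ell(1-\ell)m^2}.
\]
This proves \eqref{eq:main}.

For $w=1$, Optimization Problem~\ref{opt} is invariant under $D(u,v)\mapsto D(1-u,1-v)$. By uniqueness, $C^\rho_{\alpha,\beta}$ is radially symmetric. The difference $\nu-\rho=12\langle1-2u,D\rangle$ vanishes on radially symmetric copulas, which gives the last assertion.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:region} and the corollaries}

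To fill the region we must raise $\xi$ and $\xt$ independently. We do so by interpolating, in each variable separately, towards the shuffle approximation of \cite{MST}. The arguments for Lemma~\ref{lem:fill} and Theorem~\ref{thm:region} apply without change to $\rho$.

\begin{lemma}\label{lem:fill}
Let $0<x_1,x_2\le1$. If some copula $C$ has $\xi(C)\le x_1$, $\xt(C)\le x_2$ and $\nu(C)>|y|$, then $(x_1,x_2,y)\in\RR_\nu$.
\end{lemma}

\begin{proof}
After mixing $C$ with a small multiple of $\Pi$, we may assume that all three inequalities are strict and that every open rectangle has positive mass. For $r\in[0,1]$ let $C_r=rC+(1-r)C^\sigma$. By convexity, $\xi(C_r)\le\xi(C)$ and $\xt(C_r)\le\xt(C)$. Let $p_{ij}>0$ be the masses of $C_r$ on the cells of the regular $N\times N$ grid.

Draw $(i,j)$ with probabilities $p_{ij}$, and draw $\zeta$ independently and uniformly from $(0,1)$. For $s,t\in[0,1]$ put
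\begin{align*}
U&=\frac{i-1}N+\begin{cases}s\sum_{l<j}p_{il}+p_{ij}\zeta,&\zeta<s,\\ \zeta/N,&\zeta\ge s,\end{cases}\\
V&=\frac{j-1}N+\begin{cases}t\sum_{l<i}p_{lj}+p_{ij}\zeta,&\zeta<t,\\ \zeta/N,&\zeta\ge t.\end{cases}
\end{align*}
Both variables are uniform. Their copula $A=A_{s,t,r}$ has the cell masses $p_{ij}$, so $|A-C_r|\le2/N$. For large $N$ it follows that $\nu(A)<y$ when $r=0$ and $\nu(A)>y$ when $r=1$.

If $s=1$, then $U$ determines $(i,j,\zeta)$ and hence $V$, so $\xi(A)=1\ge x_1$. If $s=0$, then $\partial_1A(\cdot,j/N)$ is obtained by averaging $\partial_1C_r(\cdot,j/N)$ over the grid intervals, which does not increase its $L^2$ norm. For every copula, the squared $L^2$ norm of this section at level $v$ is nondecreasing in $v$, from $0$ to $1$. Comparing upper and lower Riemann sums gives $\xi(A)\le\xi(C_r)+6/N$, which is below $x_1$ for large $N$. In the same way, $\xt(A)\ge x_2$ for $t=1$ and $\xt(A)<x_2$ for $t=0$.

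The law of $V$ given $U=u$ is a finite mixture of point masses. At any given $(s,t,r)$, its weights and locations are continuous in the parameters for all but finitely many $u$. The same holds with $U$ and $V$ exchanged. By dominated convergence, the map
\[
(s,t,r)\mapsto\bigl(\xi(A)-x_1,\ \xt(A)-x_2,\ \nu(A)-y\bigr)
\]
is continuous on $[0,1]^3$. Each component is nonpositive on one face of the cube and nonnegative on the opposite face. By the Poincar\'e--Miranda theorem \cite{Kul}, the map has a zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
For $(\alpha,\beta)\ne(0,0)$, the statements on $C_{\alpha,\beta}=C^\nu_{\alpha,\beta}$ follow from Theorem~\ref{thm:opt}. For $(0,0)$, the only maximizer is $M$, because $w>0$ a.e.

Let $\Phi(x_1,x_2)=\sup\{\nu(C):\xi(C)\le x_1,\ \xt(C)\le x_2\}$ on $[0,\infty)^2$. Clearly $\Phi\le\Psi_\nu$. Since $\nu$ is affine and $\xi,\xt$ are convex, $\Phi$ is concave and nondecreasing. At a point with $x_1,x_2>0$ it therefore has a supergradient $(\alpha,\beta)\in[0,\infty)^2$. Every copula then satisfies
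\[
\nu(C)\le\Phi(x_1,x_2)+\alpha(\xi(C)-x_1)+\beta(\xt(C)-x_2).
\]
Consequently,
\begin{equation}\label{eq:dual}
\Phi(x_1,x_2)=\Psi_\nu(x_1,x_2)=S_\nu(\alpha,\beta)+\alpha x_1+\beta x_2 .
\end{equation}
By Lemma~\ref{lem:fill}, all points of \eqref{eq:open} are attained. The points \eqref{eq:surface} are attained by $C_{\alpha,\beta}$ and $C^\sigma_{\alpha,\beta}$, and by no other copula because the maximizer is unique. At these points $|y|=S_\nu(\alpha,\beta)+\alpha x_1+\beta x_2\ge\Psi_\nu\ge\Phi\ge|y|$.

Conversely, let $C\ne\Pi$ have the values $(x_1,x_2,y)$, so that $x_1,x_2>0$. By reflection we may assume $y\ge0$. Either $y<\Psi_\nu(x_1,x_2)$, and the point lies in \eqref{eq:open}, or $y=\Psi_\nu(x_1,x_2)$. In the second case \eqref{eq:dual} shows that $C$ attains $S_\nu(\alpha,\beta)$, so $C=C_{\alpha,\beta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
Write $w_{jn}=\langle w,e_{jn}\rangle$ and $\kappa_w=24\sum w_{jn}^2/\lambda_{jn}$. For the weights $2(1-u)$, $1$ and $1-2u$, the nonzero coefficients equal $8/(\pi^2jn)$. They occur for odd $n$ and, respectively, for all, odd and even $j$. So $\kappa_w$ equals $\kappa_\nu$, $\kappa_\rho$ and $\kappa_\nu-\kappa_\rho$ in the three cases.

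The Cauchy--Schwarz inequality gives $(12\langle w,D\rangle)^2\le6\kappa_wE(D)$ on $\mathcal H$. Equality is approached by the partial sums $D_N$ of $\sum w_{jn}e_{jn}/\lambda_{jn}$. For small $t>0$, the function $\Pi+tD_N$ has a positive density and is a copula. So the constants are best possible.

Let $D^*=C^\rho_{\alpha,\beta}-\Pi$. Radial symmetry gives $\langle1-2u,D^*\rangle=0$, and hence $S_\nu\ge S_\rho$. For any copula $\Pi+D$, inequality \eqref{eq:stability} with $w=1$ and the Cauchy--Schwarz bound for $1-2u$ yield
\[
\nu-\alpha\xi-\beta\xt\le S_\rho-6E(D-D^*)+12\langle1-2u,D-D^*\rangle\le S_\rho+\tfrac14(\kappa_\nu-\kappa_\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Formula \eqref{eq:main} with $\ell=1/2$ gives $S_\rho(\mu,\mu)=\Lambda(\mu)$. By uniqueness, $C=C^\rho_{\mu,\mu}$ is symmetric. Lemma~\ref{lem:derivative} shows that $x(\mu):=\xi(C)=\xt(C)=-\Lambda'(\mu)/2$ is continuous in $\mu$ and that $\rho(C)=\Lambda-\mu\Lambda'$.

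Since $\Lambda\ge0$, we have $x(\mu)\le1/(2\mu)$. Since $\rho(C)\ge\Lambda\ge1-2\mu$, we have $C\to M$ uniformly as $\mu\downarrow0$. Then $\partial_1C\to\partial_1M$ weakly in $L^2$, and weak lower semicontinuity of the norm gives $x(\mu)\to1$. So $x(\mu)$ takes every value in $(0,1)$.

Every copula with $\omega^2\le x(\mu)$ satisfies $|\rho|\le\Lambda(\mu)+2\mu x(\mu)=\Psi_\rho(x(\mu),x(\mu))$. This covers all copulas with $\max\{\xi,\xt\}\le x(\mu)$. The bound is attained by $C$ and $C^\sigma$, and the values in between are attained with $\xi=\xt=x(\mu)$ by Theorem~\ref{thm:region}. The same theorem gives the fibre $[-1,1]$ over $x=1$. The fibre over $x=0$ is $\{0\}$, and $\Psi_\rho(0,0)=0$ because $\Lambda(\mu)\to0$ as $\mu\to\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR} J.~Ansari and M.~Rockel. The exact region and an inequality between Chatterjee's and Spearman's rank correlations. arXiv:2506.15897.
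\bibitem{Bai} C.~Baiocchi. Su un problema di frontiera libera connesso a questioni di idraulica. \emph{Ann. Mat. Pura Appl.} 92 (1972), 107--127.
\bibitem{Ble} D.~C. Blest. Rank correlation: an alternative measure. \emph{Aust. N. Z. J. Stat.} 42 (2000), 101--111.
\bibitem{Cha} S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116 (2021), 2009--2022.
\bibitem{DSS} H.~Dette, K.~F. Siburg and P.~A. Stoimenov. A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.} 40 (2013), 21--41.
\bibitem{GP} C.~Genest and J.-F. Plante. On Blest's measure of rank correlation. \emph{Canad. J. Statist.} 31 (2003), 35--52.
\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{Kul} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly} 104 (1997), 545--550.
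\bibitem{MST} P.~Mikusi\'nski, H.~Sherwood and M.~D. Taylor. Shuffles of Min. \emph{Stochastica} 13 (1992), 61--74.
\bibitem{NIST} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert and C.~W. Clark (eds.). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{OR} J.~I. Orenday Lares and M.~Rockel. The exact region between Chatterjee's $\xi$ and Blomqvist's $\beta$. arXiv:2606.30033.
\bibitem{PK} P.~Ya. Polubarinova-Kochina. \emph{Theory of Ground Water Movement}. Princeton University Press, 1962.
\bibitem{R0} M.~Rockel. On the exact region between Chatterjee's rank correlation and Spearman's footrule. arXiv:2509.07232.
\bibitem{R1} M.~Rockel. The exact region between Chatterjee's and Blest's rank correlations. arXiv:2603.09768.
\bibitem{R2} M.~Rockel. Rank weighting and asymmetry in Blest's rank correlation: two exact regions. arXiv:2609.27634.
\bibitem{R3} M.~Rockel. Exact regions for the symmetrized Blest coefficient. arXiv:2611.08026.
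\bibitem{SPT} M.~Schreyer, R.~Paulin and W.~Trutschnig. On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. \emph{J. R. Stat. Soc. Ser. B} 79 (2017), 613--633.
\bibitem{Sib1} K.~F. Siburg. The monotone part of Chatterjee's rank correlation. arXiv:2610.35340.
\bibitem{Sib2} K.~F. Siburg. Direction, volatility and leverage in Chatterjee's rank correlation. arXiv:2612.44733.
\bibitem{SS} K.~F. Siburg and P.~A. Stoimenov. A measure of mutual complete dependence. \emph{Metrika} 71 (2010), 239--251.
\end{thebibliography}
\end{document}
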